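# SPECTRAL WINDOWS BEAT THE LOW-DEGREE SCALING LAW IN RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study efficient learning of two-layer ReLU teachers with orthonormal features in $\mathbb R^d$, power-law weights and Gaussian label noise. We give a polynomial-time algorithm that attains the noiseless and noisy scaling exponents of quadratic networks until $d^{3/4}$ features have been learned. We then prove that low-degree polynomials of the labels lose the noisy exponent already at $d^{1/2}$ features. The low-degree method, a standard tool for locating computational barriers, therefore predicts a wrong scaling law for a standard noisy learning problem. The gap is polynomial in $d$ and persists at degree $d^{\Omega(1)}$. For $d$ neurons with evenly spaced weights, the method predicts that about $d^3$ samples are needed, whereas $\tilde O(d^{7/3})$ suffice.

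## 1 Introduction

Quadratic networks are the best understood model of scaling laws with feature learning (Ben Arous et al., 2025; Girardin et al., 2026). For teacher weights $j^{-\alpha}$, Anonymous (2026) shows that a learning rate driven by past prediction errors gives risk $(N/d)^{1-2\alpha}$ from $N$ noiseless samples, and $(N/d)^{(1-2\alpha)/2\alpha}$ from noisy ones, up to logarithms. That analysis covers polylogarithmic $N/d$. Its experiments suggest the same exponents for ReLU and absolute value activations.

These activations pose an additional problem. A quadratic student only has to find the subspace spanned by features of similar strength, while a ReLU student has to separate the features inside it. Separation is a tensor decomposition problem, and such problems often need more samples in polynomial time than in principle. The usual way to locate this barrier is to bound the performance of low-degree polynomials (Schramm & Wein, 2022). We therefore ask:

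*How long can an efficient learner keep the quadratic scaling law on a ReLU teacher, and do low-degree polynomials predict the answer?*

We show that the law can be kept for polynomially longer than they predict. The data follow

$$y=f_*(x)+\sigma\epsilon,\qquad f_*(x)=\sum_{j=1}^r\lambda_j\phi(\langle\theta_j,x\rangle),\qquad x\sim\mathcal N(0,I_d),\quad \epsilon\sim\mathcal N(0,1),\tag{1.1}$$

with orthonormal $\theta_j$. Small differences between neighboring weights confine each feature to a narrow spectral window of a moment matrix. An eigendecomposition finds these windows. A low-degree polynomial performs exactly as if the weights took only a few distinct values.

### 1.1 Our Contributions

Risk of order $k^{1-2\alpha}$ corresponds to learning $k$ features. Table 1 lists the sample sizes involved.

- *The quadratic exponents hold for ReLU up to $k=d^{3/4}$.* Our algorithm uses $\tilde O\big((d+k^{4/3})(k+\sigma^2k^{2\alpha})\big)$ samples. In the noisy phase this is optimal among all estimators for $k\le d^{3/4}$, up to logarithms.
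- *Low-degree estimators fall behind at $k=d^{1/2}$.* They need about $\sigma^2k^{2\alpha+2}$ samples, even if they know all the weights and depend arbitrarily on the inputs.
- *A natural failure of the low-degree method.* The two results separate polynomial time from degree $d^{\Omega(1)}$ for estimation in an additive Gaussian noise model. The prior is the uniform one and the noise level is constant.

| Method | Activation | Samples for risk $k^{1-2\alpha}$ | Range of $k$ |
|---|---|---|---|
| Adaptive SGD (Anonymous, 2026) | quadratic | $d(k+\sigma^2k^{2\alpha})$ suffice | $\mathrm{polylog}(d)$ |
| Spectral (Defilippis et al., 2026) | even, $c_2\ne0$ | $dk^{2\alpha}$ suffice ($\sigma$ fixed) | fixed as $d\to\infty$ |
| **Spectral windows (this work)** | ReLU type | $(d+k^{4/3})(k+\sigma^2k^{2\alpha})$ suffice | up to order $d$ |
| Any estimator (this work) | ReLU type | $d\,\sigma^2k^{2\alpha}$ needed | up to order $d$ |
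| **Low degree (this work)** | ReLU type | $k^2\sigma^2k^{2\alpha}$ needed | up to order $d$ |

Table 1: Sample sizes for $\lambda_j=j^{-\alpha}$, up to logarithms. The last row is for polylogarithmic degree and $k^{1-2\alpha}\le\sigma^2$.

### 1.2 Additional Related Works

**Scaling laws beyond quadratic activations.** The closest positive result is by Defilippis et al. (2026), who obtain the noisy quadratic exponent for even activations when the width is fixed as $d\to\infty$. Ren et al. (2025) analyze SGD for activations with no second Hermite component. At extensive width, Nguyen & Barbier (2026) study Bayes-optimal rates, and Zhou et al. (2026) estimate the time SGD needs to separate neurons. Earlier guarantees for ReLU teachers (Zhong et al., 2017; Li et al., 2020) lose at least polynomial factors in the width or the condition number.

**Limits of the low-degree method.** Wein (2023) gives sharp low-degree thresholds for random tensor decomposition. Known failures of the method use lattice reduction at negligible noise (Zadik et al., 2022) or error-correcting codes (Holmgren & Wein, 2021; Buhai et al., 2025). Closest to ours is a second example of Buhai et al. (2025), a purpose-built matrix testing problem that is solved by an eigenvalue. Our example is an estimation problem that was already studied for its own sake. It does not contradict the conjecture of Hopkins (2018), which concerns testing against a product measure.

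**Borrowed techniques.** Using the residual to lower the effective noise follows Anonymous (2026). The localization phenomenon is that of the Rosenzweig–Porter model (von Soosten & Warzel, 2019), and our proof of it is a relative perturbation bound in the spirit of Jirak & Wahl (2023). Inside a window we use unfolding (Montanari & Richard, 2014), random contractions (Ma et al., 2016; Schramm & Steurer, 2017) and tensor power iteration (Anandkumar et al., 2014). The lower bound combines the inequality of Schramm & Wein (2022) with the degree principle for symmetric polynomials (Timofte, 2003).

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for $L^q$ norms. Constants $c,C>0$ may depend on $\phi$ and $\alpha$. The dimension $d$ is large, and $o(1)$ refers to $d\to\infty$. An event has *overwhelming probability* if it fails with probability $d^{-\omega(1)}$. Running times count arithmetic operations and eigendecompositions.

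### 2.1 Student-teacher Setting

**Teacher Network.** In (1.1) we take $r\le d$, $\lambda_j\in(0,1]$ and $\sigma\in[0,1]$. The activation is of *ReLU type*: it is Lipschitz, has Gaussian mean zero, and satisfies

$$\phi(z)=c_1z+\psi(z),\qquad \psi\text{ even},\qquad c_2c_4\ne0,$$

where $c_\ell$ is its $\ell$-th normalized Hermite coefficient. After centering, ReLU, the absolute value and GELU are of this type.

**Student Network.** A student is a function

$$g(x)=\langle \hat b,x\rangle+\sum_j\hat\lambda_j\psi(\langle\hat\theta_j,x\rangle).$$

We set $\hat b=0$ if $c_1=0$. Otherwise a linear function is a difference of two neurons, so $g$ is always a network with activation $\phi$. The excess risk of any predictor is $\mathcal R(g)=\|g-f_*\|_2^2$.

**Low-degree estimators.** An estimator has *degree $D\ge1$* if its prediction at $x$ is a polynomial of degree at most $D$ in the labels $y_1,\dots,y_N$. The coefficients may be arbitrary functions of $x,x_1,\dots,x_N$ and of $\phi,\sigma,(\lambda_j)$. We write $\mathcal R_{\le D}(N)$ for the smallest expected risk of such an estimator.

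In all lower bounds the frame $(\theta_j)$ is uniformly random. The upper bounds hold for every frame.

## 3 Main Results

### 3.1 Warm Up: Evenly Spaced Weights

The separation is simplest when all weights are of the same order.

**Theorem 1.** *Let $\sigma=1$, $\sqrt d\le r\le d$ and $\lambda_j=(1-\frac j{2r})/\sqrt r$.*

1. ***Polynomial time.*** *A polynomial-time algorithm achieves $\mathbb E\mathcal R\le C/\log d$ from $r(d+r^{4/3})\log^{24}d$ samples.*
2. ***Low degree.*** *If $(D\log d)^C\le r$ and $N\le r^3/(D\log d)^C$, then*
$$\mathcal R_{\le D}(N)\ge(1-o(1))\,c_4^2\sum_j\lambda_j^2\ge c_4^2/2.$$

- *Size of the gap.* For $r=d$ the two sample sizes are $d^{7/3}$ and $d^3$. For $d^{1/2}\ll r\le d^{3/4}$, the algorithm needs only $\tilde O(rd)$ samples, which is the number of parameters.
- *Tolerance to noise.* Replace every pair $(x_i,y_i)$ by $\sqrt{1-t}\,(x_i,y_i)$ plus independent Gaussian noise of variance $t$, for a fixed $t<1$. Then $\mathbb E[y\mid x]$ is a teacher with the same features and a smoothed activation of ReLU type. The algorithm uses only this conditional mean and moment bounds on $y$, so it still recovers every feature.

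### 3.2 Power-Law Weights

**Theorem 2.** *Let $\lambda_j=j^{-\alpha}$ with $\alpha>1/2$, and let $1\le k\le r/3$.*

1. ***Polynomial time.*** *If*
$$N\ge(d+k^{4/3})(k+\sigma^2k^{2\alpha})\log^{24}d,$$
*a polynomial-time algorithm returns a student with $O(k)$ neurons and $\mathbb E\mathcal R\le Ck^{1-2\alpha}$.*
2. ***All estimators.*** *If $N\le c\,d\sigma^2k^{2\alpha}$, every estimator has $\mathbb E\mathcal R\ge ck^{1-2\alpha}$.*

*For the next two items, assume $k^{1-2\alpha}\le\sigma^2$ and $(D\log d)^C\le k$.*

3. ***Low degree.*** *If $N\le\sigma^2k^{2\alpha+2}/(D\log d)^C$, then $\mathcal R_{\le D}(N)\ge ck^{1-2\alpha}$.*
4. ***Low degree with windows revealed.*** *Split the indices in $(k,2k]$ into consecutive blocks of size $\lfloor(k/\alpha)^{2/3}\rfloor$, and reveal the span of the features in each block. If $N\le\sigma^2k^{2\alpha+4/3}/(D\log d)^C$, degree-$D$ estimators still have $\mathbb E\mathcal R\ge ck^{1-2\alpha}$.*

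Both theorems are proved in Appendix A. They have the following consequences.

- *Both quadratic phases persist.* Let $\bar N=N/\log^{24}d$. As long as $k\le d^{3/4}$, item 1 gives
$$\mathbb E\mathcal R\lesssim(\bar N/d)^{1-2\alpha}+\big(\bar N/(\sigma^2d)\big)^{\frac{1-2\alpha}{2\alpha}}.$$
- *The predicted exponent is wrong.* Take $\sigma=1$, $r=d$ and $N=d^\nu$ with $1+\alpha<\nu<2\alpha+\frac43$. For $D=d^{o(1)}$, up to factors $d^{o(1)}$,
$$\mathbb E\mathcal R\le(N/d)^{\frac{1-2\alpha}{2\alpha}}+N^{\frac{1-2\alpha}{2\alpha+4/3}},\qquad\mathcal R_{\le D}(N)\ge N^{\frac{1-2\alpha}{2\alpha+2}}.$$
The second quantity is polynomially larger. A polynomial gap remains for $D=d^{c}$ with $c=c(\alpha,\nu)>0$. For $\nu\le1+\frac{3\alpha}2$ the algorithm matches item 2, so the predicted statistical-computational gap does not exist.
- *The exponent $4/3$.* By item 4, knowing these windows exactly would not let a low-degree method improve on item 1.

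## 4 Overview of Proof Techniques

Let $\lambda$ be the $k$-th weight and $P$ the current prediction error. The effective signal-to-noise ratio is $s=N\lambda^2/P$.

**Step 1: Estimating moments from residuals.** We estimate $\Psi=\sum_j\lambda_j\theta_j\theta_j^\top$ and $T=\sum_j\lambda_j\theta_j^{\otimes4}$ using the residual of the current student. Each entry then has noise $\lambda/\sqrt s$. As $k$ doubles, $P$ follows $\sigma^2+k^{1-2\alpha}$, which produces the noiseless and noisy phases.

**Step 2: Localization.** Near $\lambda$, the eigenvalues of $\Psi$ are $\lambda/k$ apart, so resolving single eigenvectors needs $s\gtrsim k^2$. For smaller $s\gtrsim d$, each feature still lies in a window of about $m=k^2/s$ consecutive empirical eigenvectors. A Schur complement removes the effect of the ambient dimension on this estimate.

**Step 3: Decomposition inside a window.** Decomposing a noisy fourth-order tensor in $m$ dimensions needs $s\gtrsim m^2$. Together with $m=k^2/s$, this gives $s\approx k^{4/3}$.

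**Step 4: Polynomials see only power sums.** The expected risk of a degree-$D$ estimator is a symmetric polynomial of degree $2D$ in the weights. It does not change if we replace them by other weights with the same first $2D$ power sums. The new weights can be chosen to take at most $2D+2$ values.

**Step 5: Equal weights are hard.** Most features now lie in blocks of about $k/D$ equal weights, inside which $\Psi$ carries no information. A cumulant bound for Haar matrices shows that low-degree estimators need $s$ to be about the square of the block size.

## 5 Conclusion

A ReLU teacher with power-law weights can be learned efficiently at the quadratic rate until $d^{3/4}$ features are recovered. Low-degree polynomials cannot keep this rate past $d^{1/2}$ features, because they are insensitive to the fine spacing of the weights. A low-degree bound alone is therefore not reliable evidence of hardness for wide networks with unequal weights.

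**Limitations and future directions.** (i) Our algorithm is a moment method. We do not show that SGD or Adam attains its rate. (ii) We do not prove that $4/3$ is optimal among all polynomial-time algorithms, and our lower bounds need label noise. (iii) The algorithm uses orthogonal features and weights that are not too clustered, as specified in Theorem 3. The assumption $\lambda_j\asymp j^{-\alpha}$ alone does not imply this condition.

## A Proofs for Main Results

**Proof organization.** We derive Theorems 1 and 2 from Theorems 3 and 4 below, which are proved in Appendices B and C. Appendix D contains the auxiliary inequalities.

**Additional definition.** A student $g$ is *$(P,k)$-accurate* if its residual $e=y-g(x)$ satisfies $\|e\|_2^2\le P$ and $\|e\|_q^2\le qkP$ for all $q\ge2$.

**Theorem 3 (One round).** *Fix a constant $C_0$. Let $1\le k\le d$, $\tau\in[d^{-C_0},1]$, $k\tau^2\le P\le d$ and $m=\max(\sqrt d,k^{2/3})$. Assume:*

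- *at most $C_0k$ weights exceed $\tau/4$;*
- *each interval $[t,(1+m^{-1/2})t]$ with $t\ge\tau/4$ contains at most $C_0m$ weights.*

*Given a $(P,k)$-accurate student and $O(\log^2d)$ fresh batches of size $n=\lceil Pm^2\tau^{-2}\log^{20}d\rceil$, a polynomial-time algorithm returns a student $g^+$ with $O(k)$ neurons. With overwhelming probability,*

$$\|g^+-f_*\|_2^2\le C\mathcal E,\qquad\|g^+-f_*\|_q^2\le Cqk\,\mathcal E\quad(q\ge2),\qquad\mathcal E=\sum_{\lambda_j<\tau}\lambda_j^2+\frac{k\tau^2}{\log d},$$

*where $C$ depends only on $\phi$ and $C_0$.*

**Theorem 4 (Blocks of nearly equal weights).** *Let $\eta=(D\log d)^{-C_1}$ for a large constant $C_1$. Consider disjoint sets of indices, called blocks. Suppose each block $B$, with size $m$ and largest weight $\lambda$, satisfies*

$$\min_{j\in B}\lambda_j\ge(1-m^{-1/2})\lambda,\qquad m\ge1/\eta,\qquad m\lambda^2\le\sigma^2,\qquad N\lambda^2\le\eta\sigma^2m^2.$$

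*Then every degree-$D$ estimator has $\mathbb E\mathcal R\ge(1-o(1))c_4^2\sum_B\sum_{j\in B}\lambda_j^2$. This holds even if its coefficients depend on the spans of the blocks.*

### A.1 Reduction to Equal Weights

The next proposition removes the assumption that the weights are nearly equal.

**Proposition 1.** *Let $J$ be a set of $k$ indices whose weights are at most $\lambda$, where $k\lambda^2\le\sigma^2$. If $(D\log d)^{C_1+2}\le k$ and $N\lambda^2\le\sigma^2k^2/(D\log d)^{C_1+2}$, then*

$$\mathcal R_{\le D}(N)\ge c_4^2\sum_{j\in J}\lambda_j^2-o(k\lambda^2).$$

*Proof.* Fix a degree-$D$ estimator $\hat f$, and keep it fixed while the teacher weights vary. For given $x,x_1,\dots,x_N$, the quantity $\mathbb E_{\theta,\epsilon}(\hat f(x)-f_*(x))^2$ is a polynomial of degree at most $2D$ in $(\lambda_j)_{j\in J}$. It is symmetric because the features are exchangeable. Hence it is a function of the power sums $p_i=\sum_{j\in J}\lambda_j^i$ for $1\le i\le2D$, and so is the expected risk.

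Consider the vectors in $[\min_J\lambda_j,\lambda]^J$ that have the same $p_1,\dots,p_{2D}$ as the true weights. They form a nonempty compact set. Let $\lambda'$ maximize $p_{2D+1}$ on it.

Suppose $\lambda'$ had $2D+1$ distinct coordinates in the interior of the interval. The Jacobian of $(p_1,\dots,p_{2D+1})$ in these coordinates is a rescaled Vandermonde matrix, hence invertible. We could then increase $p_{2D+1}$ while keeping the other sums fixed, a contradiction. So $\lambda'$ takes at most $2D+2$ values.

Take as blocks the level sets of $\lambda'$ of size at least $k/(D\log d)$. They satisfy the hypotheses of Theorem 4 and omit at most $4k/\log d$ indices. The vectors $\lambda'$ and $(\lambda_j)_{j\in J}$ give the same expected risk and the same $p_2$, so the claim follows. □

### A.2 Proofs of Theorems 1 and 2

**Upper bounds.** The zero student is $(C,1)$-accurate, because $f_*$ is centered and $C$-Lipschitz. For Theorem 1, apply Theorem 3 once with $k=r$, $\tau=1/(2\sqrt r)$ and $P=C$.

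For Theorem 2, apply it successively with

$$k_i=\min(2^i,k),\qquad\tau_i=k_i^{-\alpha},\qquad P_i=C'(\sigma^2+k_i^{1-2\alpha}).$$

Each interval in its hypothesis contains at most $1+Ck_im^{-1/2}\le Cm$ weights. Round $i$ has $\mathcal E\le Ck_i^{1-2\alpha}$, with $C$ independent of $C'$. For large $C'$, its output is therefore $(P_{i+1},k_{i+1})$-accurate. Since $P_i\tau_i^{-2}=C'(k_i+\sigma^2k_i^{2\alpha})$, the $O(\log d)$ rounds fit in the stated sample size.

In both cases, return zero if a step is undefined or if the final $L^2$ norm exceeds a large constant. The failure event then contributes $d^{-\omega(1)}$ to the expected risk.

**Low-degree bounds.** For Theorem 1, apply Proposition 1 with $J=\{1,\dots,r\}$ and $\lambda=r^{-1/2}$. For item 3 of Theorem 2, take $J=(k,2k]$ and $\lambda=k^{-\alpha}$. For item 4, apply Theorem 4 to the complete blocks. Their weights have relative spread at most $\alpha m/k\le m^{-1/2}$.

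**Item 2 of Theorem 2.** Reveal $\theta_1,\dots,\theta_k$. Let $\Psi'$ be $\sum_{j>k}\lambda_j\theta_j\theta_j^\top$ minus its conditional mean. The norm $v=\|\Psi'\|_F$ is deterministic, and

$$v^2\ge\tfrac12\sum_{k<j\le2k}(\lambda_j-\lambda_{j+k})^2\ge ck^{1-2\alpha}.$$

For a fixed matrix $A$, the event $\|A-\Psi'\|_F\le v/2$ forces $\langle A,\Psi'\rangle/\|A\|_F\ge v/2$. The left side is a centered $2k^{-\alpha}$-Lipschitz function of a Haar element of $SO(d-k)$. By concentration on this group (Meckes, 2019, Theorem 5.17), the event has probability at most $e^{-cdk}$.

Given the revealed features, the mutual information $I$ between the frame and the data is at most $CNk^{1-2\alpha}/\sigma^2$. By Fano's inequality, any estimate lies within $v/2$ of $\Psi'$ with probability at most $(I+\log2)/(cdk)\le1/2$. The second Hermite component of $\hat f$ gives an estimate of $\Psi'$ with squared error at most $\mathcal R(\hat f)/c_2^2$. Hence $\mathbb E\mathcal R\ge c_2^2v^2/8$. □

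## B Supporting Statements for Theorem 3

### B.1 Definitions and Bounds

Complete $(\theta_j)$ to an orthonormal basis, with $\lambda_j=0$ for $j>r$. Let $H_\ell(x)$ be the normalized Hermite tensor of order $\ell$. It satisfies $\mathbb E\langle A,H_\ell\rangle^2\le\|A\|_F^2$, and

$$\mathbb E[f_*H_1]=b:=c_1\sum_j\lambda_j\theta_j,\qquad\mathbb E[f_*H_2]=c_2\Psi,\qquad\mathbb E[f_*H_4]=c_4T.$$

Let $g$ be the given student. On each batch, estimate $\mathbb E[f_*H_\ell]$ by $\mathbb E[gH_\ell]+\frac1n\sum_ie_iH_\ell(x_i)$, where the first term is known in closed form. This gives unbiased estimates $\hat b,\hat\Psi,\hat T$. Put $\xi=\sqrt{P/n}\log^8d$. Then

$$d^{-C}\le\xi\sqrt d\le\xi m\le\tau/\log^2d,\qquad n\ge km^2\log^{20}d.\tag{B.1}$$

For a matrix $V$ with $p\le m\log^2d$ orthonormal columns, set $a_l=V^\top\theta_l$. View the restriction of $T$ to $V$ as an operator on $p\times p$ matrices,

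$$T_V[M]=\sum_l\lambda_l(a_l^\top Ma_l)\,a_la_l^\top,$$

and restrict $\hat T$ in the same way.

Let $A,B$ (with at most $d$ columns), $V$, $M$ and a unit vector $u$ be independent of the batch. Proposition 5 gives, with overwhelming probability,

$$\|A^\top(\hat\Psi-\Psi)B\|\le\xi\max(\|A\|\|B\|_F,\|A\|_F\|B\|),\tag{B.2}$$

$$\|\hat T_V-T_V\|\le\xi p,\qquad\|(\hat T_V-T_V)[M]\|\le\xi\sqrt p\,\|M\|_F,\tag{B.3}$$

$$\|(\hat T-T)(u,u,u,\cdot)\|\le\xi\sqrt d,\qquad\|\hat b-b\|\le\xi\sqrt d.\tag{B.4}$$

Each variance parameter is obtained by summing the bound $\mathbb E\langle A,H_\ell\rangle^2\le\|A\|_F^2$ over the free index.

Every successive step below uses a fresh batch. All levels and candidates are processed in parallel on that batch. There are polynomially many queries, so we may assume that all these bounds hold.

The *levels* are the numbers $\mu=\tau(1+1/(\sqrt m\log d))^i$ in $[\tau,1]$. Put $w=\mu/\sqrt m$, and call $j$ *central* for $\mu$ if $|\lambda_j-\mu|\le w/\log d$. Every $j$ with $\lambda_j\ge\tau$ is central for some level.

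### B.2 Spectral Windows

**Proposition 2.** *For each level $\mu$, one can compute a matrix $V$ with $p\le Cm\log d$ orthonormal columns such that $\|(\Psi-\mu)V\|=o(\mu)$ and $\|V^\top\theta_j\|=1-o(1)$ for every central $j$.*

*Proof.* Take an estimate $\hat\Psi_0$, so that $\|\hat\Psi_0-\Psi\|\le\xi\sqrt d=o(\mu)$. Let the columns of $U$ be its eigenvectors with eigenvalue at least $\mu/2$, and put $\Pi=I-UU^\top$. Then $U$ has at most $C_0k$ columns, and

$$\|\Pi\Psi U\|=o(\mu),\qquad\|\Pi\Psi\|\le0.6\mu,\qquad\|\Pi\hat\Psi\|\le0.6\mu$$

for every estimate $\hat\Psi$. For central $j$ we also have $\|\Pi\theta_j\|=o(1)$, because $\|(\hat\Psi_0-\lambda_j)\theta_j\|=o(\mu)$.

*The Schur complement.* Define

$$L=\sum_{q\ge0}(\Pi\Psi/\mu)^qU,\qquad\Delta=U^\top\Psi L-\mu I.$$

Then $U^\top L=I$, $\|L-U\|=o(1)$ and $\Pi(\Psi-\mu)L=0$. Therefore

$$(\Psi-\mu)L=U\Delta,\tag{B.5}$$

and $\Delta=L^\top(\Psi-\mu)L$ is symmetric. Transposing (B.5) gives $\Delta U^\top\theta_j=(\lambda_j-\mu)L^\top\theta_j$, which has norm $o(w)$ for central $j$.

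We also have $\Delta^2=L^\top(\Psi-\mu)^2L$ and $L^\top L\succeq I$. By the min-max principle, the $i$-th smallest singular value of $\Delta$ is at least that of $\Psi-\mu$. Put $W=(|\Delta|+w)^{-1}$. An interval of length $w$ in $[\mu/2,3\mu/2]$ contains $O(m)$ weights, and $k\le m^{3/2}$. Thus

$$\operatorname{Tr}W\le\sum_{|\lambda_j-\mu|\le\mu/2}\frac1{|\lambda_j-\mu|+w}+\frac{2C_0k}\mu\le\frac{Cm\log d}w.\tag{B.6}$$

*Estimating it.* With independent estimates $\hat\Psi_1,\hat\Psi_2,\dots$, let $\hat\Delta$ be the symmetric part of

$$\sum_{0\le q\le\log^2d}\mu^{-q}\,U^\top\hat\Psi_1\Pi\hat\Psi_2\cdots\Pi\hat\Psi_{q+1}U-\mu I.$$

The error in the $q$-th term telescopes into $q+1$ terms $A^\top(\hat\Psi_i-\Psi)B$, where

$$A^\top=U^\top\prod_{t<i}(\hat\Psi_t\Pi/\mu),\qquad B=(\Pi\Psi/\mu)^{q+1-i}U.$$

Here $\|A\|\|B\|\le0.6^q$, and $A,B,W$ are independent of batch $i$. Apply (B.2) to $AW^{1/2}$ and $BW^{1/2}$ and sum. By (B.1) and (B.6),

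$$\|W^{1/2}(\hat\Delta-\Delta)W^{1/2}\|\le C\xi\sqrt{\|W\|\operatorname{Tr}W}+d^{-\omega(1)}\le\frac{C\xi m\sqrt{\log d}}\mu=o(1).\tag{B.7}$$

The same argument without $W$ gives $\|\hat\Delta-\Delta\|=o(\mu)$.

*The window.* Let the columns of $V_0$ be the eigenvectors of $\hat\Delta$ with eigenvalue in $[-w,w]$, and set $V=UV_0$. We have $\|\Delta-(U^\top\Psi U-\mu)\|=o(\mu)$, $\|\Pi\Psi U\|=o(\mu)$ and $w=o(\mu)$. These give $\|(\Psi-\mu)V\|=o(\mu)$.

The matrix $W^{1/2}(\Delta-\mathrm iw)W^{1/2}$ has an inverse of norm at most $\sqrt2$. By (B.7), replacing $\Delta$ with $\hat\Delta$ changes this inverse by $o(1)$. Taking imaginary parts, we get

$$K:=\frac{w^2}{\hat\Delta^2+w^2}=\frac{w^2}{\Delta^2+w^2}+wW^{1/2}EW^{1/2},\qquad\|E\|=o(1).$$

Hence $p\le2\operatorname{Tr}K\le Cw\operatorname{Tr}W\le Cm\log d$. For central $j$ and $u=U^\top\theta_j$,

$$\|u\|^2-\|V_0^\top u\|^2\le2u^\top(I-K)u\le2\|\Delta u\|^2/w^2+o(1)=o(1).$$

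Since $\|u\|=1-o(1)$, the proof is complete. □

### B.3 Decomposition Inside a Window

**Proposition 3.** *One can compute $d^5$ unit vectors in the range of $V$ such that, with overwhelming probability, each central $j$ has $\langle u,\theta_j\rangle^2=1-o(1)$ for one of them.*

*Proof.* By Proposition 2,

$$\sum_l\lambda_la_la_l^\top=V^\top\Psi V=\mu I+o(\mu).\tag{B.8}$$

So $T_V$ is positive semidefinite with trace at most $2\mu p$. By (B.3), $\|\hat T_V-T_V\|\le C\mu/\log d$. Let $\mathcal P$ project onto the eigenvectors of $\hat T_V$ with eigenvalue at least $\mu/\sqrt{\log d}$. Its rank is at most $4p\sqrt{\log d}$.

Write $A_l=a_la_l^\top$ and fix a central $j$. Since $T_V\succeq\lambda_jA_j\otimes A_j$,

$$\lambda_j\|(I-\mathcal P)A_j\|_F^2\le\|(I-\mathcal P)T_V(I-\mathcal P)\|=o(\mu).$$

A trial draws a standard Gaussian matrix $\Xi$ and sets $M=\mathcal P\Xi$. It outputs $Vv$, where $v$ is the top eigenvector of $\hat T_V[M]$ computed on a fresh batch. With overwhelming probability, all trials have $\|M\|_F^2\le m\log^2d$. Then (B.3) gives

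$$\hat T_V[M]=\sum_l\lambda_l\gamma_lA_l+o(\mu),\qquad\gamma_l=\langle A_l,M\rangle.$$

The $\gamma_l$ are jointly Gaussian with variance at most one, and $\operatorname{Var}\gamma_j=1-o(1)$. For $l\ne j$,

$$\operatorname{Cov}(\gamma_j,\gamma_l)=\langle a_j,a_l\rangle^2+o(1)=o(1),$$

because $|\langle a_j,a_l\rangle|\le\|(I-VV^\top)\theta_j\|$. Thus $\gamma_l=o(1)\gamma_j+\gamma_l'$, with $(\gamma'_l)$ independent of $\gamma_j$.

With probability at least $d^{-4.6}$, we have $\gamma_j\ge3\sqrt{\log d}$ and $\max_l|\gamma'_l|\le1.45\sqrt{\log d}$. With overwhelming probability, this happens in one of the $d^5$ trials. In that trial $|\gamma_l|\le\gamma_j/2$ for all $l\ne j$, so (B.8) gives

$$\tfrac32A_j-\tfrac12I-o(1)\preceq\frac{\hat T_V[M]}{\mu\gamma_j}\preceq\tfrac12A_j+\tfrac12I+o(1).$$

The left inequality shows that the top eigenvalue is at least $1-o(1)$. The right one then forces $\langle v,a_j\rangle^2=1-o(1)$. □

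### B.4 Refinement and Proof of Theorem 3

**Testing.** Keep a candidate $u$ if $\hat T(u,u,u,u)\ge0.999\mu$. The good candidates of Proposition 3 pass this test. Conversely, with $u_l=\langle u,\theta_l\rangle$,

$$T(u,u,u,u)\le(u^\top\Psi u)\max_lu_l^2=(1+o(1))\mu\max_lu_l^2.$$

So every kept candidate has $u_l^2\ge0.998$ for some $l$. Since $\|(\Psi-\mu)u\|=o(\mu)$, this $l$ has $\lambda_l=(1+o(1))\mu$. The sign of $\theta_l$ affects neither $T$ nor $\psi(\langle\theta_l,\cdot\rangle)$, so we may assume $\delta:=\|u-\theta_l\|\le1/20$.

**Power iteration.** Let $\Pi'$ project onto the eigenvectors of $\hat\Psi_0$ with eigenvalue at most $2\mu$. Then $\|\Psi\Pi'\|\le3\mu$ and $\|(I-\Pi')\theta_l\|\le2\xi\sqrt d/\mu$. Repeatedly replace $u$ by the normalization of $\Pi'\hat T(u,u,u,\cdot)$.

Every iterate satisfies $\|\Psi u\|\le3\mu$, so

$$\Big\|\sum_{i\ne l}\lambda_iu_i^3\theta_i\Big\|\le\delta^2\|\Psi u\|\le3\mu\delta^2.$$

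By (B.4), the vector $\Pi'\hat T(u,u,u,\cdot)$ is within $3\mu\delta^2+4\xi\sqrt d$ of $\lambda_lu_l^3\theta_l$, and $\lambda_lu_l^3\ge0.99\mu$. The new distance to $\theta_l$ is therefore at most

$$7\delta^2+9\xi\sqrt d/\mu\le\delta/2+9\xi\sqrt d/\mu.$$

After $\lceil\log^2d\rceil$ steps, $\delta\le20\xi\sqrt d/\mu$. A last batch gives $\hat\lambda=\hat T(u,u,u,u)$ with $|\hat\lambda-\lambda_l|\le C\mu\delta^2+\xi\sqrt d\le C\xi\sqrt d$.

**Assembling the student.** Pool all levels, and keep a maximal set of candidates whose pairwise overlaps are below $1/2$ in absolute value. This leaves one pair $(\hat\lambda_j,u^{(j)})$ for each $j$ in a set $\hat J$. The set contains all $j$ with $\lambda_j\ge\tau$, and $|\hat J|\le C_0k$.

Let $(\hat\theta_j)$ be the orthonormal system minimizing $\sum_j\hat\lambda_j^2\|\hat\theta_j-u^{(j)}\|^2$, which one singular value decomposition computes. The true features are feasible for this problem. Hence the errors $\delta_j=|\hat\lambda_j-\lambda_j|+\hat\lambda_j\|\hat\theta_j-\theta_j\|$ satisfy

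$$\sum_{j\in\hat J}\delta_j^2\le Ck\xi^2d\le k\tau^2/\log d.$$

Output $g^+=\langle\hat b,\cdot\rangle+\sum_{j\in\hat J}\hat\lambda_j\psi(\langle\hat\theta_j,\cdot\rangle)$.

Put $F_j=\hat\lambda_j\psi(\langle\hat\theta_j,\cdot\rangle)-\lambda_j\psi(\langle\theta_j,\cdot\rangle)$. Since $\psi$ is Lipschitz, $\|F_j\|_q\le C\sqrt q\,\delta_j$, and so $\|\sum_jF_j\|_q^2\le Cqk\sum_j\delta_j^2$.

For unit vectors $u,v$, the correlation $\mathbb E\psi(\langle u,x\rangle)\psi(\langle v,x\rangle)=\sum_{\ell\ge2\text{ even}}c_\ell^2\langle u,v\rangle^\ell$ is nonnegative, and it vanishes when $u\perp v$. Therefore $\mathbb EF_iF_j\le0$ for $i\ne j$, which gives $\|\sum_jF_j\|_2^2\le C\sum_j\delta_j^2$.

The rest of $g^+-f_*$ is $\langle\hat b-b,\cdot\rangle-\sum_{j\notin\hat J}\lambda_j\psi(\langle\theta_j,\cdot\rangle)$. It is centered and $C\sqrt{\mathcal E}$-Lipschitz, so its $L^q$ norm is at most $C\sqrt{q\mathcal E}$. This proves Theorem 3. □

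## C Supporting Statements for Theorem 4

### C.1 Cumulants of a Haar Basis

Fix a unit vector $\omega_*\in\mathbb R^m$, and a vector $z_*$ with $\|z_*\|^2=m$ and $\|z_*\|_\infty\le2$. Let $\Theta=(\theta_1,\dots,\theta_m)$ be a Haar orthogonal matrix conditioned on $\sqrt m\,\Theta^\top\omega_*=z_*$. This conditioning will account for the linear part of $\phi$.

Let $\omega_1,\dots,\omega_n$ be independent uniform unit vectors, and put $Z_{ji}=\sqrt m\langle\theta_j,\omega_i\rangle$. We call $j$ a row and $i$ a column. The extra column $*$ is deterministic and equals $z_*$. Let $\pi_m$ be the law of one coordinate of $\sqrt m\,\omega_1$. For $t=1,\dots,q$, define

$$Y_t=\sum_{j=1}^m\varphi_{tj}(Z_{j,i(t)}),$$

where $t\mapsto i(t)$ is onto $\{1,\dots,n\}$ and each $\varphi_{tj}$ is even with $|\varphi_{tj}(z)|\le1+z^4$.

A column is *pure* if exactly one $t$ uses it and, for this $t$, all $\varphi_{tj}$ are orthogonal to $1$ and $z^2$ in $L^2(\pi_m)$. Let $\kappa(\omega)$ be the joint cumulant of $Y_1,\dots,Y_q$ with respect to $\Theta$.

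**Proposition 4.** *If there are $n_0\ge1$ pure columns and $(q\log m)^C\le m$, then*

$$\|\kappa\|_{L^2(\omega)}\le(q\log m)^{Cq}\,m^{1-(n+n_0)/2}.$$

*Proof.* We expand $\kappa$ in $1/m$ and in the overlaps of the $\omega_i$, and show that the terms of low order are orthogonal to $\kappa$.

**Expansion.** Let $I+\rho$ be the Gram matrix of $\omega_*,\omega_1,\dots,\omega_n$. Put $\Lambda^2=C_2q\log m$ with $C_2$ large, and assume for now that $\max|\rho_{ii'}|\le\Lambda/\sqrt m$.

By multilinearity, $\kappa$ is a sum of $m^q$ cumulants, one for each assignment of a row to every $t$. Fix an assignment that uses $\ell$ distinct rows. Denote its arguments by $\varphi_1,\dots,\varphi_q$, and let $Z$ be the $\ell\times(n+1)$ submatrix on these rows.

An $a\times b$ corner $O$ of a Haar matrix has density proportional to $\det(I-OO^\top)^{(m-a-b-1)/2}$ on $\|O\|<1$, provided $a+b\le m$ (Eaton, 1989, Chapter 7). By invariance under rotations of the other rows, our conditioning affects $Z$ only by fixing its column $*$. So the random entries of $Z$ have density proportional to

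$$\det\big(I-Z(I+\rho)^{-1}Z^\top/m\big)^{(m-\ell-n-2)/2}.$$

Each entry is sub-Gaussian with an absolute constant, since it is a bounded term plus $\sqrt m$ times a coordinate of a uniform vector on a sphere in $z_*^\perp$ of radius at most one. Condition on all random entries lying in $[-\Lambda,\Lambda]$. By the moment-cumulant formula, this changes the cumulant by at most $m^{-3q}$.

Let $\mathsf G$ be the product of standard Gaussian laws restricted to $[-\Lambda,\Lambda]$. The conditioned law is proportional to $e^{\mathcal V}d\mathsf G$, where, at $h=1/m$,

$$\mathcal V=\frac12\|Z\|_F^2-\frac{1-(\ell+n+2)h}2\sum_{s\ge1}\frac{h^{s-1}}s\operatorname{Tr}\big(Z(I+\rho)^{-1}Z^\top\big)^s.\tag{C.1}$$

Now regard $h$ and the $\rho_{ii'}$ as complex variables. The function $\mathcal V$ vanishes at the origin. For a suitable $Q=(q\log m)^{C}$, it is analytic with $|\mathcal V|\le1/10$ on the polydisc $|h|\le Q^{-2}$, $|\rho_{ii'}|\le Q^{-1}$. The cumulant under the normalized tilted measure is therefore analytic there, and bounded by $Q^q$. Write it as

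$$\mathcal K(h,\rho)=\sum_{b,\Gamma}\mathcal K_{b,\Gamma}\,h^b\rho^\Gamma,$$

where $\Gamma$ ranges over loopless multigraphs on the columns, including $*$. We write $|\Gamma|$ for the number of edges.

**Claim.** *If $\mathcal K_{b,\Gamma}\ne0$ and every pure column has degree at least $4$ in $\Gamma$, then*

$$2b+|\Gamma|\ge M_\ell:=2(\ell-1)+n+n_0.$$

As a power series, $\mathcal K=\sum_{v\ge0}\frac1{v!}\kappa_{\mathsf G}(\varphi_1,\dots,\varphi_q,\mathcal V,\dots,\mathcal V)$, with $v$ copies of $\mathcal V$. Expand each copy into monomials using $(I+\rho)^{-1}=\sum_i(-\rho)^i$.

A monomial from the $s$-th term of (C.1) is a cycle of $s$ *visits*. A visit is a pair of factors $Z_{ji}Z_{ji'}$ in one row, and consecutive visits are joined by a possibly empty path of $\rho$-edges. Such a monomial carries at least $s-1$ powers of $h$.

Since $\mathsf G$ is a symmetric product measure and the $\varphi_t$ are even, a term contributing to $\mathcal K_{b,\Gamma}$ has two properties:

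- (a) Its arguments cannot be split into two nonempty groups that depend on disjoint sets of random entries.
- (b) Each random entry occurs an even number of times in the product of its $v$ monomials.

Form a bipartite multigraph on the $\ell$ rows and the $v$ monomials, with one edge for each visit. It is connected by (a) and has at most $b+v$ edges. Its cycle space over $\mathbb F_2$ therefore has dimension at most $b-\ell+1$.

Let $\mathcal I\subseteq\{1,\dots,n\}$ be the set of columns isolated in $\Gamma$. For $S\subseteq\mathcal I$, let $E_S$ be the set of visits that have exactly one factor in a column of $S$. By (b), $E_S$ has even degree at each row. It also has even degree at each monomial, because the factors in isolated columns are paired by empty paths. Thus $S\mapsto E_S$ is a linear map into the cycle space.

This map is injective. Suppose $E_S=\emptyset$ for a nonempty $S$. Then each monomial uses either only columns in $S$ or none of them. Some $\varphi_t$ uses a column in $S$, and another uses a pure column, which is not isolated. This contradicts (a). We conclude that $b\ge\ell-1+|\mathcal I|$.

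The degree of a column in $\Gamma$ has the same parity as its number of $Z$-factors. By (b), every non-isolated column in $\{1,\dots,n\}$ thus has degree at least two. Pure columns have degree at least four, so $|\Gamma|\ge n+n_0-|\mathcal I|$. Adding $2b$ proves the claim.

**Conclusion.** Let $\kappa^{\rm low}$ be the sum, over all assignments, of the terms with $2b+|\Gamma|<M_\ell$, evaluated at $h=1/m$. By the claim, each of its monomials has degree at most three in $\omega_i$ for some pure column $i$.

For fixed $\Theta$, the variable $Y_t$ that uses this column is orthogonal to all polynomials of degree at most three in $\omega_i$. Indeed, the conditional mean of such a polynomial given $\langle\theta_j,\omega_i\rangle$ is again a polynomial of degree at most three. Since $\kappa$ is linear in $Y_t$ and no other argument involves $\omega_i$, we get $\langle\kappa,\kappa^{\rm low}\rangle=0$. Hence

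$$\|\kappa\|_2\le\|\kappa-\kappa^{\rm low}\|_2.$$

The function $\zeta\mapsto\mathcal K(\zeta^2/m,\zeta\rho)$ is analytic and bounded by $Q^q$ on $|\zeta|\le\sqrt m/(Q\Lambda)$, and this radius is at least $2$. By Cauchy's estimates, its terms of order at least $M_\ell$ sum at $\zeta=1$ to at most $2Q^q(Q\Lambda/\sqrt m)^{M_\ell}$ in absolute value.

There are at most $m^\ell q^q$ assignments with $\ell$ rows, and $M_\ell\le4q$. Summing over them gives

$$|\kappa-\kappa^{\rm low}|\le(q\log m)^{Cq}\,m^{1-(n+n_0)/2}.$$

It remains to treat the event $\max|\rho_{ii'}|>\Lambda/\sqrt m$, which has probability at most $Cq^2e^{-c\Lambda^2}$. Because $Q\le m$, both $|\kappa|$ and $|\kappa^{\rm low}|$ are always at most $m^{C_3q}$, with $C_3$ independent of $C_2$. So this event contributes negligibly when $C_2$ is large. □

### C.2 Proof of Theorem 4

Reveal the span of each block, the vector $u_B=\sum_{j\in B}\lambda_j\theta_j$ of each block, and all features outside the blocks. Given this information, the blocks are independent. Identify the span of a block with $\mathbb R^m$. Its basis then has the law in Section C.1, with $\omega_*=u_B/\|u_B\|$ and $z_{*j}=\sqrt m\lambda_j/\|u_B\|$.

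**The target.** Let $\mathcal H_B$ be the space of harmonic homogeneous quartic polynomials on the span of $B$. These spaces are mutually orthogonal, and projecting an estimator onto one of them preserves its degree. It suffices to bound the error in each $\mathcal H_B$ from below.

Let $x_0$ be the test input. For $i\ge0$, write the component of $x_i$ in the block as $\sqrt m\,s_i\omega_i$, where the radius $s_i$ is independent of the uniform direction $\omega_i$. The projection of $f_*$ onto $\mathcal H_B$ is

$$\chi(x_0)=\frac{c_4s_0^4}{\sqrt{24}}\sum_{j\in B}\lambda_jG(Z_{j0}),\qquad G(z)=z^4-\frac{6m}{m+4}z^2+\frac{3m^2}{(m+2)(m+4)}.$$

The polynomial $G$ is orthogonal to $1$ and $z^2$ in $L^2(\pi_m)$. The function $\chi$ corresponds to the traceless part of $c_4\sum_{j\in B}\lambda_j\theta_j^{\otimes4}$, so

$$\|\chi\|_2^2=c_4^2\Big[\Big(1-\frac6{m+4}\Big)\sum_{j\in B}\lambda_j^2+\frac{3\big(\sum_{j\in B}\lambda_j\big)^2}{(m+2)(m+4)}\Big]\ge(1-o(1))c_4^2\sum_{j\in B}\lambda_j^2.$$

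Apply Proposition 6 conditionally on the inputs and the revealed information, with target $\chi(x_0)$ and signal $(f_*(x_i)/\sigma)_{i\le N}$. After averaging, it remains to prove

$$\sum_{|\mathbf a|\le D}\mathbb E\kappa_{\mathbf a}^2=o(m\lambda^2).\tag{C.2}$$

**The cumulants.** The other blocks drop out of $\kappa_{\mathbf a}$ by independence. Revealed terms drop out too, including the linear part $c_1\langle u_B,x_i\rangle$. Decompose

$$\psi(s_iz)=\beta_i'+\beta_iz^2+\psi_i(z),$$

with $\psi_i$ orthogonal to $1$ and $z^2$ in $L^2(\pi_m)$. Then $|\beta_i|\le C(1+s_i)$ and $|\psi_i(z)|\le C(1+s_i)(1+z^4)$. Since $\sum_jZ_{ji}^2=m$, the contribution of the block to $f_*(x_i)$ equals, up to revealed terms,

$$\sum_{j\in B}\lambda_j\psi_i(Z_{ji})+\beta_i\sum_{j\in B}(\lambda_j-\lambda)Z_{ji}^2.\tag{C.3}$$

Suppose $\mathbf a$ has $n_1$ entries equal to one and $n_2$ larger entries. Expand $\kappa_{\mathbf a}$ according to (C.3), and apply Proposition 4 with $q=|\mathbf a|+1$ and $n=1+n_1+n_2$.

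The column of $x_0$ is pure. A sample that appears once gives a pure column if it takes the first sum in (C.3). If it takes the second, it gains the same factor $m^{-1/2}$ from $|\lambda_j-\lambda|\le\lambda m^{-1/2}$. The moments of the radii contribute at most $(Cq)^{Cq}$. Therefore

$$\mathbb E\kappa_{\mathbf a}^2\le\lambda^2(D\log d)^{C(|\mathbf a|+1)}(\lambda/\sigma)^{2|\mathbf a|}m^{-2n_1-n_2}.$$

**Summation.** A multi-index with $|\mathbf a|=a$ is specified by one of at most $2^a$ compositions of $a$, together with a sample for each part. After summing over the samples:

- a part of size one contributes $N\lambda^2/(\sigma^2m^2)\le\eta$;
- a part of size $b\ge2$ contributes $N(\lambda/\sigma)^{2b}/m\le\eta m^{2-b}\le\eta^{b/2}$.

The left side of (C.2) is thus at most

$$\lambda^2(D\log d)^C\sum_{a\ge0}\big(2(D\log d)^C\sqrt\eta\big)^a.$$

For large $C_1$ this is at most $\lambda^2\eta^{-1/2}\le\lambda^2\sqrt m$, which proves (C.2). □

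## D Auxiliary Propositions

**Proposition 5.** *Let $e$ be the residual of a $(P,k)$-accurate student, with $k\le d$. Let $X$ be an $a\times b$ matrix, with $a,b\le d^C$, whose entries are polynomials of degree at most four in $x$. Put $v^2=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$. If $k\min(a,b)\le n\le d^C$, then with overwhelming probability*

$$\Big\|\frac1n\sum_{i=1}^ne_iX_i-\mathbb E[eX]\Big\|\le Cv\sqrt{P/n}\,\log^7d.$$

*Proof.* Put $q=\log^2d$ and $Y=eX$. The matrix moment inequality of Chen et al. (2012, Theorem A.1), after symmetrization and dilation, bounds the $L^q$ norm of the left side by

$$C\sqrt{q/n}\,\max\big(\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\big)^{1/2}+\frac{Cq}n\big(n\,\mathbb E\|Y\|^q\big)^{1/q}.$$

For a unit vector $u$, Hölder's inequality and Gaussian hypercontractivity give

$$\big\|\,e\|Xu\|\,\big\|_2\le\|e\|_2^{1-4/q}\|e\|_4^{4/q}\,q^2v\le Cq^2v\sqrt P,$$

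and the same holds for $X^\top$. Since $\mathbb E\|X\|_F^2\le v^2\min(a,b)$, they also give

$$(\mathbb E\|Y\|^q)^{1/q}\le Cq^{5/2}v\sqrt{kP\min(a,b)}\le Cq^{5/2}v\sqrt{Pn}.$$

The $L^q$ norm is therefore at most $Cq^{7/2}v\sqrt{P/n}$, and Markov's inequality finishes the proof. □

**Proposition 6** (Schramm & Wein, 2022, Fact 1.1 and Theorem 2.2). *Let $(\chi,X)\in\mathbb R\times\mathbb R^N$ have finite moments, and let $\epsilon$ be an independent standard Gaussian vector. Every polynomial $p$ of degree at most $D$ satisfies*

$$\mathbb E\big(p(X+\epsilon)-\chi\big)^2\ge\mathbb E\chi^2-\sum_{\mathbf a\in\mathbb N^N,\ |\mathbf a|\le D}\frac{\kappa_{\mathbf a}^2}{\mathbf a!},$$

*where $\kappa_{\mathbf a}$ is the joint cumulant of $\chi$ and $a_i$ copies of each $X_i$.*

The cited statement takes $\chi$ to be a function of $X$. The form above follows because replacing $\chi$ by $\mathbb E[\chi\mid X]$ changes neither the cumulants nor the correlation with $p(X+\epsilon)$.
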